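\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pinf}{{+\infty}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\zeroun}{\left]0,1\right[}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\inte}{int}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Short Proof of the Combettes--Yamada Theorem on\\
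Compositions of Averaged Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The convergence theorem of Combettes and Yamada for relaxed, inexact
iterations of compositions of averaged operators is derived from the
definition of averagedness by means of one identity, the
Cauchy--Schwarz inequality, and one decreasing sequence. The argument
covers the whole relaxation range and gives explicit bounds on the
series involved.
\end{abstract}

\section{Introduction}

Many splitting methods iterate a composition of operators taken from
the following class, which goes back to \cite{Bail78}; see
\cite{Livre1,Cegi12,Opti04} for background.

\begin{definition}
\label{d:1}
Given a nonempty subset $D$ of a real Hilbert space $\HH$ and
$\alpha\in\zeroun$, we call $T\colon D\to\HH$ \emph{$\alpha$-averaged}
when $\Id+(T-\Id)/\alpha$ is nonexpansive, that is, $1$-Lipschitz.
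By the triangle inequality, such an operator is itself nonexpansive.
\end{definition}

The main theorem of Combettes and Yamada \cite[Theorem~3.5]{CY}
describes the asymptotic behavior of such iterations when the factors
change from step to step, are evaluated with errors, and are followed
by a relaxation which may exceed $1$. Relaxations in $\left]0,1\right]$
had been treated in \cite{Opti04}, and fixed factors in \cite{Bric15};
an extension to iterations with memory was given in \cite{Glau17}. The
proof in \cite{CY} has three stages. An averagedness constant for the
composition is computed for two factors and extended by induction. The
iteration is then reduced to a Krasnosel'ski\u{\i}--Mann scheme, to
which the quasi-Fej\'er theory of \cite{Else01} applies. Finally, a
second summability argument, fed by the first one, controls the
individual factors.

We give a proof in a single pass. The point is that the residuals of
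the factors dominate the residual of the composition, with exactly the
constant needed to pay for over-relaxation at each iteration. This
comparison is lost if one records only the averagedness constant of the
composition. We state it in Section~\ref{sec:2} and deduce the theorem
in Section~\ref{sec:3}. Apart from completeness and the weak sequential
compactness of closed balls, these two proofs invoke no outside result.
Section~\ref{sec:4} recovers the forward-backward algorithm of \cite{CY}.

Our notation is that of \cite{CY}. In particular,
$\scal{\cdot}{\cdot}$ is the scalar product of $\HH$, $\Fix T$ is the
fixed point set of $T$, $d_S(x)=\inf_{y\in S}\|x-y\|$, and $\weakly$
stands for weak convergence.

\section{Compositions of averaged operators}
\label{sec:2}

For all $u$ and $v$ in $\HH$ and all $t\in\RR$,
\begin{equation}
\label{e:id}
\|u\|^2-\|u+t(v-u)\|^2=t\big(\|u\|^2-\|v\|^2-(t-1)\|u-v\|^2\big),
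\end{equation}
since both sides equal $2t\scal{u}{u-v}-t^2\|u-v\|^2$.

\begin{proposition}
\label{p:1}
Let $\varnothing\neq D\subset\HH$ and, for $1\leq i\leq m$, let
$T_i\colon D\to D$ be $\alpha_i$-averaged. Put
$\kappa_i=\alpha_i/(1-\alpha_i)$, $\kappa=\sum_{i=1}^m\kappa_i$,
$T=T_1\cdots T_m$, and $T_{i+}=T_{i+1}\cdots T_m$, with $T_{m+}=\Id$.
Then, for all $x$ and $y$ in $D$,
\begin{align}
\frac{1}{\kappa}\|(\Id-T)x-(\Id-T)y\|^2
&\leq\sum_{i=1}^m\frac{1}{\kappa_i}
\|(\Id-T_i)T_{i+}x-(\Id-T_i)T_{i+}y\|^2\nonumber\\
&\leq\|x-y\|^2-\|Tx-Ty\|^2.
\label{e:two}
\end{align}
\end{proposition}
\begin{proof}
In terms of $u_i=T_{i+}x-T_{i+}y$, $0\leq i\leq m$, the claim reads
\begin{equation}
\frac{\|u_m-u_0\|^2}{\kappa}
\leq\sum_{i=1}^m\frac{\|u_i-u_{i-1}\|^2}{\kappa_i}
\leq\|u_m\|^2-\|u_0\|^2.
\end{equation}
The first inequality follows from
$\|u_m-u_0\|\leq\sum_{i=1}^m\|u_i-u_{i-1}\|$ and Cauchy--Schwarz.
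For the second, Definition~\ref{d:1} gives
$\|u_i+(u_{i-1}-u_i)/\alpha_i\|\leq\|u_i\|$. By \eqref{e:id} with
$t=1/\alpha_i=1+1/\kappa_i$, this means that
$\|u_i-u_{i-1}\|^2/\kappa_i\leq\|u_i\|^2-\|u_{i-1}\|^2$.
Now sum over $i$.
\end{proof}

\begin{remark}
By \eqref{e:id} with $t=1+1/\kappa$, the inequality between the outer
terms of \eqref{e:two} says that $T$ is
$(1+1/\kappa)^{-1}$-averaged. This is \cite[Proposition~2.5]{CY}, a
result due to Ogura and Yamada \cite{Ogur02} for $m=2$ and to Cegielski
\cite{Cegi12} in general. Extensions, again proved by induction from two
factors, appear in \cite{Bart22,Gise19}; for $m=2$, a geometric proof
and the sharpness of the constant are in \cite{Huan20}. The two steps
above are not new. The second inequality in \eqref{e:two} is used in
\cite{Bric15,Opti04,CY} (see also \cite[Proposition~4.6]{Cegi14}), and
the first is a weighted form of the convexity estimate behind
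\cite[Lemma~2.2(iii)]{Opti04}. What matters below is to keep the middle
term together with both of its bounds.
\end{remark}

\section{The algorithm}
\label{sec:3}

The next statement contains \cite[Theorem~3.5]{CY}. There, $m\geq 2$,
$\varepsilon<1/2$, the upper bound on $\lambda_n$ is
$(1-\varepsilon)(1+\varepsilon\phi_n)/\phi_n$, which is the bound in
\eqref{e:range} minus $\varepsilon^2$, and the two series are only
asserted to be finite.

\begin{theorem}
\label{t:1}
Fix $\varepsilon\in\zeroun$, an integer $m\geq 1$, and $x_0\in\HH$. For
$1\leq i\leq m$ and $n\in\NN$, take $\alpha_{i,n}\in\zeroun$, an
$\alpha_{i,n}$-averaged operator $T_{i,n}\colon\HH\to\HH$, and
$e_{i,n}\in\HH$. Write $T_n=T_{1,n}\cdots T_{m,n}$ and
$T_{i+,n}=T_{i+1,n}\cdots T_{m,n}$, with $T_{m+,n}=\Id$. Let
\begin{equation}
\label{e:range}
\kappa_n=\sum_{i=1}^m\frac{\alpha_{i,n}}{1-\alpha_{i,n}},\qquad
\phi_n=\frac{1}{1+1/\kappa_n},\qquad
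0<\lambda_n\leq\varepsilon+\frac{1-\varepsilon}{\phi_n}
=1+\frac{1-\varepsilon}{\kappa_n},
\end{equation}
and iterate
\begin{equation}
\label{e:algo}
x_{n+1}=x_n+\lambda_n\Big(T_{1,n}\big(T_{2,n}(\cdots
(T_{m,n}x_n+e_{m,n})\cdots)+e_{2,n}\big)+e_{1,n}-x_n\Big).
\end{equation}
Put $S=\bigcap_{n\in\NN}\Fix T_n$ and
$r_n=\sum_{k\geq n}\lambda_k\sum_{i=1}^m\|e_{i,k}\|$. If
$S\neq\varnothing$ and $r_0<\pinf$, then:
\begin{enumerate}
\item
\label{t:i}
$\sum_{n\in\NN}\lambda_n(1/\phi_n-\lambda_n)\|T_nx_n-x_n\|^2
\leq(d_S(x_0)+r_0)^2$.
\item
\label{t:ii}
For each $x\in S$,
\[
\sum_{n\in\NN}\lambda_n\sum_{i=1}^m\frac{1-\alpha_{i,n}}{\alpha_{i,n}}
\|(\Id-T_{i,n})T_{i+,n}x_n-(\Id-T_{i,n})T_{i+,n}x\|^2
\leq\frac{(\|x_0-x\|+r_0)^2}{\varepsilon}.
\]
\item
\label{t:iii}
The sequence $(x_n)_{n\in\NN}$ has a weak limit in $S$ exactly when $S$
contains all its weak sequential cluster points. If
$\inte S\neq\varnothing$, the sequence converges strongly.
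\item
\label{t:iv}
The sequence $(x_n)_{n\in\NN}$ has a strong limit in $S$ exactly when
$\varliminf d_S(x_n)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z_n=x_n+\lambda_n(T_nx_n-x_n)$ be the error-free update, and let
$\delta_n\colon x\mapsto\|x_n-x\|^2-\|z_n-x\|^2$. Fix $x\in S$ and call
$q_n$ the inner sum in \ref{t:ii}. Since $T_nx=x$,
Proposition~\ref{p:1} gives
\begin{equation}
\label{e:q}
\|T_nx_n-x_n\|^2/\kappa_n\leq q_n\leq\|x_n-x\|^2-\|T_nx_n-x\|^2.
\end{equation}
By the right inequality and \eqref{e:id} with
$(u,v,t)=(x_n-x,T_nx_n-x,\lambda_n)$,
\begin{equation}
\label{e:key}
\delta_n(x)\geq\lambda_n\big(q_n-(\lambda_n-1)\|T_nx_n-x_n\|^2\big).
\end{equation}
The left inequality in \eqref{e:q} lets us eliminate either term in the
parentheses. As $1+1/\kappa_n=1/\phi_n$ and
$\lambda_n-1\leq(1-\varepsilon)/\kappa_n$, we get
\begin{equation}
\label{e:low}
\delta_n(x)\geq\lambda_n(1/\phi_n-\lambda_n)\|T_nx_n-x_n\|^2
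\quad\text{and}\quad
\delta_n(x)\geq\varepsilon\lambda_nq_n\geq 0.
\end{equation}
In particular, $\|z_n-x\|\leq\|x_n-x\|$. Next, applying
$\|T_{i,n}u+e_{i,n}-T_{i,n}v\|\leq\|u-v\|+\|e_{i,n}\|$ to each factor in
\eqref{e:algo} shows that $\|x_{n+1}-z_n\|\leq r_n-r_{n+1}$. Hence the
numbers $s_n=\|x_n-x\|+r_n$ satisfy
\begin{equation}
\label{e:dec}
s_{n+1}\leq\|z_n-x\|+r_n\leq s_n.
\end{equation}
Thus
$s_n^2-s_{n+1}^2\geq\delta_n(x)+2r_n(\|x_n-x\|-\|z_n-x\|)\geq\delta_n(x)$,
and therefore
\begin{equation}
\label{e:sum}
\sum_{n\in\NN}\delta_n(x)\leq s_0^2=(\|x_0-x\|+r_0)^2.
\end{equation}

\ref{t:i}--\ref{t:ii}: Insert \eqref{e:low} in \eqref{e:sum} and, for
\ref{t:i}, take the infimum over $x\in S$.

\ref{t:iii}: Since $r_n\to 0$, \eqref{e:dec} shows that
$(\|x_n-x\|)_{n\in\NN}$ converges for every $x\in S$. If $x$ and $y$ are
weak sequential cluster points lying in $S$, then
$2\scal{x_n}{x-y}=\|x_n-y\|^2-\|x_n-x\|^2+\|x\|^2-\|y\|^2$ converges, so
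that $\scal{x}{x-y}=\scal{y}{x-y}$, i.e., $x=y$. A bounded sequence with
only one weak sequential cluster point converges weakly to it. This
proves sufficiency, and necessity is clear. Now let $S$ contain the
closed ball with center $x$ and radius $\rho>0$. For $\|h\|\leq\rho$,
\eqref{e:low} gives
$0\leq\delta_n(x+h)=\delta_n(x)-2\scal{h}{x_n-z_n}$, whence
$2\rho\|x_n-z_n\|\leq\delta_n(x)$. By \eqref{e:sum},
$\sum_{n\in\NN}\|x_{n+1}-x_n\|\leq s_0^2/(2\rho)+r_0$, so
$(x_n)_{n\in\NN}$ converges strongly.

\ref{t:iv}: For $k,l\geq n$, \eqref{e:dec} gives
$\|x_k-x_l\|\leq s_k+s_l\leq 2s_n$. Taking the infimum over $x\in S$, we
get $\|x_k-x_l\|\leq 2(d_S(x_n)+r_n)$. If $\varliminf d_S(x_n)=0$, the
sequence is therefore Cauchy, and $d_S$ vanishes at its limit. This
limit lies in $S$, which is closed because each $T_n$ is continuous.
The converse is clear.
\end{proof}

\begin{remark}
We indicate what is borrowed and where the saving lies.
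\begin{enumerate}
\item
Adding the tail of the errors to obtain a decreasing sequence is a
classical device. The weak convergence argument is Opial's
\cite{Opia67}, and the two strong convergence arguments are the usual
ones for Fej\'er-type sequences; see \cite{Livre1,Else01,Raik69}. They
are written out here, whereas \cite{CY} quotes them from
\cite[Theorem~3.8, Proposition~3.10, and Theorem~3.11]{Else01}.
\item
The difficulty in Theorem~\ref{t:1}\ref{t:ii} is the last term of
\eqref{e:key}, which has the wrong sign when $\lambda_n>1$. In
\cite{CY} it is treated as an additional error. Its summability comes
from a first analysis of the iteration
\cite[Propositions~2.4, 2.5, and~3.4]{CY}, after which a second
recursive estimate is set up; a lemma on perturbed monotone sequences
\cite[Lemma~3.3]{CY} is applied three times along the way. Here that
term is absorbed by $q_n$ within the same iteration, at the cost of the
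factor $\varepsilon$ in \eqref{e:low}. This removes the two-factor
computation, the induction on the averagedness constant, the
Krasnosel'ski\u{\i}--Mann reduction, and the second recursive estimate,
while \eqref{e:dec} replaces the lemma. We are not aware of an earlier
proof of the theorem along these lines.
\item
We claim no novelty for the slightly wider range \eqref{e:range}, which
we believe is also used in \cite{Glau17}. It always contains
$\left]0,1\right]$.
\end{enumerate}
\end{remark}

\begin{remark}
The series in Theorem~\ref{t:1}\ref{t:ii} can diverge if
$\varepsilon=0$ is allowed in \eqref{e:range}, so the last term of
\eqref{e:key} cannot simply be dropped. View $\mathbb C$ as a real
Hilbert space and take $m=2$, $x_0=1$, no errors, and
$\sin^2\theta_n=1/(n+1)$. Let $T_{1,n}=T_{2,n}$ be multiplication by
$(1+e^{2\mathrm i\theta_n})/2=e^{\mathrm i\theta_n}\cos\theta_n$, which
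is $1/2$-averaged, and let $\lambda_n=1/\phi_n=3/2$. Then $S=\{0\}$ and
\begin{equation}
|x_{n+1}|^2
=\tfrac14\big|3e^{2\mathrm i\theta_n}\cos^2\theta_n-1\big|^2|x_n|^2
=\Big(1-\frac{3}{4(n+1)^2}\Big)|x_n|^2,
\end{equation}
so $\inf_{n\in\NN}|x_n|>0$. The terms with $i=2$ equal
$3|x_n|^2/(2n+2)$ and are not summable.
\end{remark}

\section{Application to forward-backward splitting}
\label{sec:4}

We close by deriving \cite[Proposition~4.4]{CY} from
Theorem~\ref{t:1}. The deduction follows that paper and plays no role in
the proof above.

Let $A\colon\HH\to 2^{\HH}$ be maximally monotone and let
$B\colon\HH\to\HH$ be $\beta$-cocoercive for some $\beta>0$, which means
that $\scal{x-y}{Bx-By}\geq\beta\|Bx-By\|^2$ for all $x$ and $y$. Write
$\zer(A+B)=\{x\in\HH\mid -Bx\in Ax\}$ and let $0<\gamma<2\beta$. We use
three facts from \cite{Livre1}: the resolvent
$J_{\gamma A}=(\Id+\gamma A)^{-1}$ is a $1/2$-averaged operator defined
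on all of $\HH$ (Corollary~23.8 and Remark~4.24); $\Id-\gamma B$ is
$\gamma/(2\beta)$-averaged (Proposition~4.33); and, if $u_n\in Ay_n$,
$y_n\weakly y$, and $u_n\to u$, then $u\in Ay$ (Proposition~20.33). By
the definition of the resolvent,
$\Fix\big(J_{\gamma A}(\Id-\gamma B)\big)=\zer(A+B)$.

\begin{definition}[\cite{Sico10}]
We say that $M\colon\HH\to 2^{\HH}$ is \emph{demiregular} at $y$ when
the conditions $u_n\in My_n$, $y_n\weakly y$, and $u_n\to u\in My$ force
$y_n\to y$.
\end{definition}

\begin{proposition}
With $A$ and $B$ as above, assume that $S=\zer(A+B)\neq\varnothing$.
Take $0<\varepsilon<\min\{1/2,\beta\}$, $x_0\in\HH$, and sequences
$(a_n)_{n\in\NN}$ and $(b_n)_{n\in\NN}$ in $\HH$ with
$\sum_{n\in\NN}(\|a_n\|+\|b_n\|)<\pinf$. For $n\in\NN$, choose
\begin{equation}
\varepsilon\leq\gamma_n\leq\frac{2\beta}{1+\varepsilon}
\quad\text{and}\quad
\varepsilon\leq\lambda_n\leq
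\varepsilon+(1-\varepsilon)\Big(2-\frac{\gamma_n}{2\beta}\Big),
\end{equation}
put $y_n=J_{\gamma_nA}(x_n-\gamma_nBx_n)$, and iterate
\begin{equation}
x_{n+1}=x_n+\lambda_n\Big(J_{\gamma_nA}
\big(x_n-\gamma_n(Bx_n+b_n)\big)+a_n-x_n\Big).
\end{equation}
Then:
\begin{enumerate}
\item
\label{f:i}
$\sum_{n\in\NN}\|y_n-x_n\|^2<\pinf$.
\item
\label{f:ii}
$\sum_{n\in\NN}\|Bx_n-Bx\|^2<\pinf$ for each $x\in S$.
\item
\label{f:iii}
The sequence $(x_n)_{n\in\NN}$ has a weak limit in $S$.
\item
\label{f:iv}
This limit is strong if $\inte S\neq\varnothing$, or if one of $A$ and
$B$ is demiregular at each point of $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $m=2$, $T_{1,n}=J_{\gamma_nA}$, $T_{2,n}=\Id-\gamma_nB$,
$\alpha_{1,n}=1/2$, $\alpha_{2,n}=\gamma_n/(2\beta)$, $e_{1,n}=a_n$, and
$e_{2,n}=-\gamma_nb_n$. Then $1/\phi_n=2-\gamma_n/(2\beta)$, and
$r_0<\pinf$ since $\lambda_n\leq 2$ and $\gamma_n\leq 2\beta$. So
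Theorem~\ref{t:1} applies. Fix $x\in S$.

\ref{f:i}--\ref{f:ii}: In Theorem~\ref{t:1}\ref{t:ii}, the weights
$\lambda_n(1-\alpha_{i,n})/\alpha_{i,n}$ are at least $\varepsilon^2$,
and the two vectors are $x_n-y_n-\gamma_n(Bx_n-Bx)$ and
$\gamma_n(Bx_n-Bx)$. Both are thus square summable, and so is their sum
$x_n-y_n$. As $\gamma_n\geq\varepsilon$, both claims follow.

\ref{f:iii}: The vectors $u_n=(x_n-y_n)/\gamma_n-Bx_n$ satisfy
$u_n\in Ay_n$ and $u_n\to-Bx$. Suppose that $x_{k_n}\weakly y$. Letting
$n\to\pinf$ in
$\beta\|Bx_{k_n}-By\|^2\leq\scal{x_{k_n}-y}{Bx_{k_n}-By}$ yields
$Bx=By$. Since $y_{k_n}\weakly y$, we obtain $-By\in Ay$, i.e.,
$y\in S$. Now use Theorem~\ref{t:1}\ref{t:iii}.

\ref{f:iv}: The first case is covered by Theorem~\ref{t:1}\ref{t:iii}.
For the others, let $x$ be the weak limit. Demiregularity of $A$,
applied to $(y_n,u_n)$, gives $y_n\to x$ and hence $x_n\to x$.
Demiregularity of $B$, applied to $(x_n,Bx_n)$, gives $x_n\to x$.
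\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Sico10}
H. Attouch, L. M. Brice\~no-Arias, and P. L. Combettes,
A parallel splitting method for coupled monotone inclusions,
\emph{SIAM J. Control Optim.} 48 (2010), 3246--3270.

\bibitem{Bail78}
J.-B. Baillon, R. E. Bruck, and S. Reich,
On the asymptotic behavior of nonexpansive mappings and semigroups in
Banach spaces, \emph{Houston J. Math.} 4 (1978), 1--9.

\bibitem{Bart22}
S. Bartz, M. N. Dao, and H. M. Phan,
Conical averagedness and convergence analysis of fixed point algorithms,
arXiv:1910.14185.

\bibitem{Livre1}
H. H. Bauschke and P. L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
Springer, New York, 2011.

\bibitem{Bric15}
L. M. Brice\~no-Arias,
Forward-Douglas-Rachford splitting and forward-partial inverse method
for solving monotone inclusions, arXiv:1212.5942.

\bibitem{Cegi12}
A. Cegielski,
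\emph{Iterative Methods for Fixed Point Problems in Hilbert Spaces},
Lecture Notes in Math. 2057, Springer, Heidelberg, 2012.

\bibitem{Cegi14}
A. Cegielski and R. Zalas,
Properties of a class of approximately shrinking operators and their
applications, \emph{Fixed Point Theory} 15 (2014), 399--426.

\bibitem{Else01}
P. L. Combettes,
Quasi-Fej\'erian analysis of some optimization algorithms, in
\emph{Inherently Parallel Algorithms in Feasibility and Optimization and
Their Applications}, Elsevier, 2001, 115--152.

\bibitem{Opti04}
P. L. Combettes,
Solving monotone inclusions via compositions of nonexpansive averaged
operators, \emph{Optimization} 53 (2004), 475--504.

\bibitem{Glau17}
P. L. Combettes and L. E. Glaudin,
Quasi-nonexpansive iterations on the affine hull of orbits: From Mann's
mean value algorithm to inertial methods,
\emph{SIAM J. Optim.} 27 (2017), no.~4; arXiv:1704.03563.

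\bibitem{CY}
P. L. Combettes and I. Yamada,
Compositions and convex combinations of averaged nonexpansive operators,
\emph{J. Math. Anal. Appl.} 425 (2015), 55--70. Statement numbers refer
to arXiv:1407.5100.

\bibitem{Gise19}
P. Giselsson and W. M. Moursi,
On compositions of special cases of Lipschitz continuous operators,
arXiv:1912.13165.

\bibitem{Huan20}
X. Huang, E. K. Ryu, and W. Yin,
Tight coefficients of averaged operators via scaled relative graph,
arXiv:1912.01593.

\bibitem{Ogur02}
N. Ogura and I. Yamada,
Non-strictly convex minimization over the fixed point set of an
asymptotically shrinking nonexpansive mapping,
\emph{Numer. Funct. Anal. Optim.} 23 (2002), 113--137.

\bibitem{Opia67}
Z. Opial,
Weak convergence of the sequence of successive approximations for
nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967),
591--597.

\bibitem{Raik69}
E. Raik,
A class of iterative methods with Fej\'er-monotone sequences,
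\emph{Eesti NSV Tead. Akad. Toimetised F\"u\"us.-Mat.} 18 (1969),
22--26.

\end{thebibliography}

\end{document}
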